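# Dominated Actions in Weighted Counterfactual Regret Minimization: Discounting Fails and Normalization Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern variants of counterfactual regret minimization (CFR) discount early iterations in order to recover from dominated actions with large payoffs. This work asks whether any weighting of iterations makes the cost of solving a game independent of the magnitude $M$ of those payoffs. For discounting, the answer is no. We construct a $16\times16$ game on which simultaneous weighted CFR+, with or without predictions, needs $\Omega(M)$ iterations to reach a fixed accuracy. The bound holds for every nondecreasing weighting sequence, even one chosen with full knowledge of the game, and for every averaging scheme. It is tight, because uniform weights need only $O(M)$ iterations. When weights may decrease, the answer is yes. We give a deterministic, parameter-free variant, Normalized CFR, whose $O(1/\sqrt T)$ guarantee in two-player zero-sum extensive-form games depends only on the size of the game and the payoffs among undominated strategies.

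## 1 Introduction

Counterfactual regret minimization (CFR) [Zinkevich et al., 2007] and CFR+ [Tammelin, 2014] are the standard methods for solving two-player zero-sum imperfect-information games. Their guarantees are proportional to the payoff range $\Delta$. A single dominated action can make $\Delta$ arbitrarily large without changing the value of the game.

The usual remedy is to give more weight to recent iterations [Brown and Sandholm, 2019a]. Xu et al. [2024] formalize this as weighted CFR+ (WCFR+) and its predictive version PWCFR+, and derive the discounted algorithms DCFR+ and PDCFR+. In their motivating example, a payoff of 100 on a dominated action delays predictive CFR+ (PCFR+) [Farina et al., 2021] for about 1500 iterations, while PDCFR+ recovers in about 200. This suggests a question: *as the dominated payoffs grow, can any choice of weights keep the number of iterations bounded?*

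Existing results do not answer it. Gibson [2013] studies when CFR eventually stops playing strictly dominated actions. Scale-invariant optimistic methods converge at rate $1/T$ in matrix games [Zhang et al., 2025; Tsuchiya et al., 2026], but their bounds scale with $\Delta$. Bounds for heavy-tailed losses [Moulin et al., 2025] use second moments, to which dominated actions also contribute. Greedy weights [Zhang et al., 2022] are chosen at run time, and their guarantee is the classical one.

We answer the question as follows (see Table 1).

- **Discounting fails.** On a game of fixed size with dominated payoffs of order $M$, WCFR+ and PWCFR+ need $\Omega(M)$ iterations under every nondecreasing weighting sequence.
- **This bound is tight.** In matrix games, uniform weights need only $O(M)$ iterations, where the classical analysis gives $O(M^2)$. On our game, the best discount therefore gains only a constant factor over no discount.
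- **Normalization succeeds.** Normalized CFR (NCFR) has a guarantee with no dependence on $M$, not even a logarithmic one, in every game with perfect recall. It need not know which actions are dominated, and it keeps the classical CFR bound.
- **The weights alone make the difference.** On symmetric matrix games, which include our hard game, unmodified WCFR+ with non-monotone weights also has a guarantee independent of $M$.

| Algorithm | Weights | Iterations | Source |
|---|---|---|---|
| CFR, CFR+ | uniform | $O(M^2)$ | classical |
| Scale-invariant optimistic methods, matrix games | uniform | $O(M)$ | cited above |
| CFR+, PCFR+, DCFR+, PDCFR+, WCFR+, PWCFR+ | nondecreasing | $\Omega(M)$ | **Theorem 1** |
| WCFR+, matrix games | uniform | $O(M)$ | **Theorem 2** |
| **NCFR**, extensive-form games | normalized | $O(1)$ | **Theorem 3** |
| WCFR+, symmetric matrix games | normalized | $O(1)$ | **Theorem 4** |

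*Table 1: Worst-case dependence on $M$ under simultaneous updates. The accuracy, the game size and the undominated payoffs are held fixed.*

Several ingredients come from earlier work. Scaling each step so that its largest change is one unit is how Garg and Könemann [2007] obtain width-independent algorithms for packing problems. Levy [2017] weights iterates by inverse gradient norms in convex minimization. Best responses in unreached subtrees appear in regret-based pruning [Brown and Sandholm, 2015], and a negative regret floor is used by Brown and Sandholm [2019b]. The packing argument relies on nonnegative data and loads that only increase. Regrets move in both directions and are coupled through a tree, so our upper bounds need a different count of the steps.

## 2 Preliminaries

### 2.1 Sequential Decision Process

We use the formalism of Xu et al. [2024], with utilities in place of losses. Each player has a tree of **decision nodes** with a unique root, which may be a dummy node. Node $j$ has $n_j$ actions, and $C_{j,a}$ is the set of earliest decision nodes after action $a$. Local strategies $x_j$ induce a **sequence-form strategy** $x$, whose entry $x[j,a]$ is the product of the player's probabilities on the path to $(j,a)$.

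The game is $\max_{x\in\mathcal X}\min_{y\in\mathcal Y}x^\top Uy$. It has value $v^*$ and payoff range $\Delta$. The **gap** of a profile, which is twice its exploitability, is
$$\operatorname{gap}(x,y)=\max_{x'}x'^\top Uy-\min_{y'}x^\top Uy'.$$
Summing over the nodes of both players, put
$$n=\sum_j n_j,\qquad \kappa=\sum_j\sqrt{n_j}\le n,\qquad \nu=1+\max\{\dim\mathcal X,\dim\mathcal Y\}\le n .$$
In a **matrix game** each player has one node. A matrix game is **symmetric** if $U=-U^\top$.

### 2.2 Weighted Counterfactual Regret

Player 1 observes $g=Uy$ and player 2 observes $g=-U^\top x$. The **counterfactual values** and **instantaneous regrets** are
$$v_j[a]=g[j,a]+\sum_{j'\in C_{j,a}}\bar v_{j'},\qquad \bar v_j=\langle v_j,x_j\rangle,\qquad r_j[a]=v_j[a]-\bar v_j .$$
Telescoping gives $\langle g,x'-x\rangle=\sum_{j,a}x'[j,a]\,r_j[a]$ for every strategy $x'$.

For weights $w^t>0$, let $S=\sum_{t\le T}w^t$ and let $(\bar x,\bar y)$ be the $w$-weighted average profile. The two players' weighted regrets sum to $S\operatorname{gap}(\bar x,\bar y)$. Hence
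$$S\operatorname{gap}(\bar x,\bar y)\le\sum_j\max_a\Big[\sum_{t\le T}w^tr_j^t[a]\Big]^+. \tag{1}$$

### 2.3 Weighted CFR+ and Discounting

Start from $R_j^0=0$ and uniform local strategies, and update
$$R_j^t=[R_j^{t-1}+w^tr_j^t]^+,\qquad x_j^{t+1}\propto[R_j^t+\theta w^{t+1}r_j^t]^+ . \tag{2}$$
A zero vector yields the uniform strategy. The choice $\theta=0$ is WCFR+, and $\theta=1$ is PWCFR+. Both players update simultaneously with the same weights, as in the theorems of Xu et al.

Discounting cumulative regrets by $d_t\in(0,1]$ after iteration $t$ is equivalent to taking $w^{t+1}=w^t/d_t$. Thus **discounting schemes are exactly the nondecreasing weighting sequences**. DCFR+ and PDCFR+ use $w^{t+1}=(1+t^{-\alpha})w^t$.

### 2.4 The Stake of a Game

The **stake** $\lambda\ge0$ is the least number with the following two properties:

- every $y$ has a best response $x$ with $\min_{y'}x^\top Uy'\ge v^*-\lambda$;
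- every $x$ has a best response $y$ with $\max_{x'}x'^\top Uy\le v^*+\lambda$.

Suppose that every strategy is weakly dominated by a mixture of strategies from a set $\mathcal X_0$ or $\mathcal Y_0$, and that the payoffs on $\mathcal X_0\times\mathcal Y_0$ lie in an interval of length $\Delta_0$. Then $\lambda\le\Delta_0$, whatever the other payoffs are. Indeed, these sets contain a best response to every strategy. So the interval contains $v^*$ and the worst-case payoff of every member of either set.

The example of Xu et al., with 100 replaced by any $M\ge0$, is $U=((1,0,5),(0,2,0),(0,0,M))$. Here $v^*=2/3$, every row guarantees at least $0$, and one of the first two columns is always a best response. Thus $\lambda\le4/3$.

## 3 Failure of Discounting in the Presence of Dominated Actions

For $\alpha>1$, the weights of PDCFR+ are bounded. With the recommended $\alpha=2.3$, they grow by a total factor of about 3. One might hope that a stronger or adaptive discount would remove the dependence on $M$. Our first theorem rules this out. All proofs are in Appendix B.

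**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ and symmetric $16\times16$ games $B_M$, $M\ge1$, with entries in $[-4M,4M]$, such that the following hold.*

1. *The payoffs among ten of the actions lie in $[-4,4]$ and do not depend on $M$. Each of the other six actions is weakly dominated by one of these ten.*
2. *Run (2) on $B_M$ for $T\le cM$ iterations, with any $\theta\in[0,1]$ and any positive nondecreasing weights. Then $\operatorname{gap}(x,y)\ge\varepsilon_0$ for all $x,y$ in the convex hulls of the players' iterates.*

The game is fixed before the weights are chosen, so the theorem covers adaptive and learned discounts. It also covers every averaging scheme, including the last iterate.

The obstacle is that dominated actions keep returning. To solve $B_M$, a player must climb a short chain of actions. Two of them have dominated copies, and one copy receives positive regret partway through the climb. This starts a wave around a cycle of dominated actions, amplified by a factor of at least order $M/T$ per iteration. Nondecreasing weights cannot slow the wave, and the regrets it creates bury the progress along the chain. Discounting these regrets restarts the climb, which starts another wave.

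The linear dependence in Theorem 1 is the true one.

**Theorem 2.** *In every matrix game, WCFR+ with uniform weights and uniform averaging satisfies*
$$\operatorname{gap}(\bar x,\bar y)\le\frac{8n\nu\Delta}{T}+4\sqrt{\frac{n\nu\Delta\lambda}{T}} .$$

On $B_M$ we have $\Delta\le8M$ and $\lambda\le 8$. The least number of iterations needed to bring the gap below $\varepsilon_0$, over all discounts, prediction strengths and averaging schemes, is therefore $\Theta(M)$.

## 4 Minimizing Counterfactual Regret with Normalized Weights

Section 3 suggests giving a small weight to any iteration with large regrets, however late it occurs. Call a pair $(j,a)$ **played** if it has positive sequence-form probability. Call a node **live** if it is the root or if the pair leading to it is played.

> **Algorithm 1: Normalized CFR (NCFR).** Set $R_j=0$ for all $j$. For $t=1,\dots,T$, do the following for both players.
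>
> 1. Set $x_j^t\propto[R_j]^+$. If $[R_j]^+=0$, use the uniform distribution on $\{a:R_j[a]=0\}$.
> 2. Compute counterfactual values from the leaves upward. At each node that is not live, replace $x_j^t$ by an action of highest value. This does not change the sequence-form strategy.
> 3. Over both players, let $\mu^t$ be the largest of the numbers $r_j^t[a]$ with $j$ live and $-r_j^t[a]$ with $(j,a)$ played. If $\mu^t=0$, return the current profile, which is an equilibrium. Otherwise set $w^t=1/\mu^t$.
> 4. At each live node, set $R_j\leftarrow\max\{R_j+w^tr_j^t,\,-1\}$ entrywise.
>
> Return the $w$-weighted average profile.

An iteration has the same order of time and memory cost as one of CFR. The iterates are unchanged if all payoffs are multiplied by a positive constant.

**Theorem 3.** *Let $Q=8n\nu\kappa\le8n^3$. In every two-player zero-sum game with perfect recall, the output of NCFR satisfies*
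$$\operatorname{gap}\le\frac{\kappa\Delta}{\sqrt T}\quad\text{for all }T,\qquad\qquad \operatorname{gap}\le\frac{Q\lambda}{\sqrt T}\quad\text{for all }T\ge Q^2 .$$

The first inequality is the classical CFR bound. By the second, $\lceil Q^2\max\{1,\lambda^2/\varepsilon^2\}\rceil$ iterations give gap at most $\varepsilon$, however large the dominated payoffs are.

Normalization makes the weighted regret $O(\sqrt T)$ immediately. The main task is to show that the total weight grows linearly, although single weights can be as small as $1/\Delta$. Every iteration moves some regret by one unit. We bound the total movement by the weighted sum of the iterates' gaps. A reverse Jensen inequality (Lemma 1) then bounds that sum using only $\lambda$ and the gap of the average.

NCFR differs from WCFR+ in its floor and its treatment of unreached nodes, as well as in its weights. The next theorem isolates the effect of the weights. In a symmetric game, the two players have identical regret vectors.

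**Theorem 4.** *Run WCFR+ on a symmetric $k\times k$ game, stopping if the current profile is an equilibrium. For both regrets and averaging, use the weights*
$$\frac1{w^t}=\max_a\max\big\{r^t[a],\ -\min\{1,R^{t-1}[a]\}\,r^t[a]\big\}.$$
*Let $Q'=600k^{9/2}$. Then the output has gap at most $Q'\lambda/\sqrt T$ for all $T\ge Q'^2$.*

On $B_M$, the same update rule therefore needs $\Theta(M)$ iterations with the best nondecreasing weights and $O(1)$ iterations with normalized weights.

## 5 Conclusions and Future Research

Discounting cannot change the worst-case linear dependence of weighted CFR+ on dominated payoffs. Weights that fall when regrets are large remove that dependence.

These are worst-case results, and we report no experiments. The constants in Theorem 1 are very small, and the polynomial factors in Theorems 3 and 4 are large. Theorem 1 does not cover algorithms that keep negative regrets. Nor does it cover alternating updates, which Xu et al. use in their experiments and which can change the behavior of regret matching [Nguyen et al., 2026]. Finally, the stake is bounded by the payoff range after one round of elimination, but not in general by the range after several rounds. Extending Theorem 3 to iterated dominance is left open.

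## Appendix A. Description of the Game

Fix
$$K=10^4,\qquad q=\frac1{48K^2},\qquad \sigma_k=q^{k-1},\qquad m=\frac{q^2M}{2400}.$$

**Actions.** There are ten *originals*:

- a gate $G$, with label $0$;
- chain actions $C_1,\dots,C_5$, with labels $1,\dots,5$;
- actions $P_0,\dots,P_3$, all with label $p$.

There are six *copies*: $H_2,H_3$ copy $C_2,C_3$, and $D_i$ copies $P_i$. A copy has the label of its original. Indices of $P$ and $D$ are taken modulo 4.

**Base payoffs.** The skew-symmetric matrix $b$ depends only on labels. Its nonzero entries, up to skew-symmetry, are
$$b(k,k-1)=\sigma_k\quad(1\le k\le5),\qquad b(k,l)=-K\sigma_k\quad(0\le l\le k-2),\qquad b(1,p)=4 .$$

**Fines.** Each $H_k$ pays $M$ to $G$ and $4M$ to each of $P_0,D_0$. Each $D_i$ pays $m$ to $G$ and $4m$ to each of $P_{i+1},D_{i+1}$. Let $\Phi[a,a']$ be the fine that $a'$ pays to $a$, and set
$$B_M=b+\Phi-\Phi^\top .$$

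A copy has the same base payoffs and receives the same fines as its original, and only the copy pays fines. This proves part 1 of Theorem 1.

**Regrets.** By symmetry, both players use the same strategy $x$, and $r=B_Mx$. Write $x_k$ for the mass on label $k$. The sums $x_{\ge k}$ and $x_{<k}$ run over numerical labels only. Let $\beta_k$ be the base payoff of label $k$ against $x$, and put
$$h=x[H_2]+x[H_3],\qquad F=Mh+m\sum_i x[D_i].$$
Then $|\beta_k|\le4$ and $-x_1\le\beta_0\le-x_1+Kq$, and
$$\begin{aligned}
r[G]&=\beta_0+F,\qquad r[C_k]=\beta_k,\\
r[H_k]&=\beta_k-M\big(x[G]+4x[P_0]+4x[D_0]\big),\\
r[P_i]&=-4x_1+4m\,x[D_{i-1}]+4Mh\,\mathbf 1\{i=0\},\\
r[D_i]&=r[P_i]-m\big(x[G]+4x[P_{i+1}]+4x[D_{i+1}]\big).
\end{aligned}$$

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

We show that the gap stays large until $C_5$ is played, and that $C_5$ is not played at iterations $2,\dots,T$.

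**A strategy that beats every action except $C_5$.** Let $f_k=(4K)^{-k}$. Put mass $f_k/\sigma_k$ on the original with label $k$, for $0\le k\le5$. Against a label $l\le4$, the base payoff is at least
$$f_{l+1}-K\sum_{k\ge l+2}f_k-qf_{l-1}\ \ge\ f_{l+1}/3 .$$
Against label $p$ it is $4f_1$. Originals pay no fines. Normalizing gives a strategy $y$ with $y[G]>0$ and a constant $\varepsilon_0>0$, both independent of $M$, such that $(y^\top B_M)[a]\ge\varepsilon_0$ for all $a\ne C_5$. For large $M$, the uniform strategy also satisfies $y^\top B_Mx^1\ge y[G]M/8-4\ge\varepsilon_0$.

For $1\le k\le4$, say that **stage $k$ leads** if $x_{\ge k}>Kx_{<k}$. In that case all lower stages lead too. For $l\ge2$ we have $\beta_l\le\sigma_l(x_{\ge l-1}-Kx_{<l-1})$. Therefore
$$\text{if stage $k$ does not lead, then $r[a]\le0$ for every $a$ with label at least $k+1$.}\tag{3}$$

Suppose that stage 4 never leads up to time $T$. Then $C_5$ is not played at times $2,\dots,T$, so $y^\top B_Mx^t\ge\varepsilon_0$ for all $t\le T$. This inequality passes to convex combinations. Since the game has value zero, the theorem follows.

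It remains to derive a contradiction from the assumption that stage 4 first leads at some time $t_*\le T$. No stage leads at time 1, so $t_*\ge2$. By the argument above, $\langle y,r^t\rangle\ge\varepsilon_0$ for all $t\le t_*$.

**Basic facts.** Put $W^t=w^t+\theta w^{t+1}$. Considering the two signs of each coordinate of $r^t$ gives
$$Z^{t+1}:=[R^t+\theta w^{t+1}r^t]^+=[R^{t-1}+W^tr^t]^+ .$$
Let $N_t=\|Z^t\|_1$. For $2\le t\le t_*$, the vector $r^{t-1}$ has a positive entry, so $N_t>0$ and $x^t=Z^t/N_t$. Monotonicity of the weights gives $W^t\ge(1+\theta)w^t$ and $W^{t-1}\le2w^t$.

- **(F1)** We have $r[D_i]\le r[P_i]\le4r[G]$ and $r[H_k]\le r[C_k]$. The update is monotone and positively homogeneous, so $R$, $Z$ and $x$ obey the same inequalities. Labels $0$ and $p$ thus carry at most 33 times the mass of $G$. If stage $k$ leads, it follows that $x_{\ge k}>1-33/K>0.996$.
- **(F2)** Originals have $r[a]\ge-4$. The seven actions with labels $1,\dots,5$ have $r[a]\le4$, and hence $R^t[a]\le4Tw^t$ and $Z^{t+1}[a]\le4TW^t$.
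- **(F3)** Since $r[G]\ge-1$, we have $R^{t-1}[G]\le Z^t[G]+\theta w^t$.
- **(F4)** Since $\langle y,r^t\rangle\ge0$, for $t'<t\le t_*$ we have $N_t\ge\langle y,Z^t\rangle\ge\langle y,R^{t'}\rangle\ge y[G]R^{t'}[G]$.

Set $L=28+10^6/y[G]$ and $\Lambda=LT$. The ratio $m/\Lambda$ becomes arbitrarily large as $c\to0$. Below, $c$ is a sufficiently small absolute constant. The notation $o(\cdot)$ refers to $c\to0$, uniformly in $M$, $T$, $\theta$, the weights and the time index.

**Step 1: the last time at which regrets are large.** Call $t\ge2$ *heavy* if $N_t>\Lambda W^{t-1}$. Time 2 is heavy, because $r^1[G]\ge M/8-1$. At a heavy time, (F1) and (F2) give $x[G]\ge1/34$, so no stage leads. Let $s<t_*$ be the last heavy time up to $t_*$. Then
$$N_t\le\Lambda W^{t-1}\le2\Lambda w^t\qquad(s<t\le t_*). \tag{4}$$

Since $w^{s-1}[r^{s-1}]^+\le R^{s-1}$, we have $N_s\le\|R^{s-1}\|_1W^{s-1}/w^{s-1}$. Thus $\|R^{s-1}\|_1>LTw^{s-1}$.

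Let $R_{\rm old}$ be the total of $R^{s-1}$ on labels $1,\dots,5$. By (F2), $R_{\rm old}\le28Tw^{s-1}$. By (F1), $R^{s-1}[G]\ge(L-28)Tw^{s-1}/33$. Now (F4) yields
$$R_{\rm old}\le10^{-3}N_t\qquad(s\le t\le t_*). \tag{5}$$

Let $t_k$ be the first time after $s$ at which stage $k$ leads. By (3) and (5),
$$x^t_{\ge k+1}\le10^{-3}\qquad(s<t\le t_k). \tag{6}$$
Together with (F1), this gives $t_1<t_2<t_3<t_4=t_*$.

Next, $W^sr^s[G]\le N_{s+1}\le\Lambda W^s$, so $F^s\le\Lambda+1$. Every copy $a$ therefore has
$$r^s[a]\le4+4F^s-m/34\le-m/35 .$$
If $a'$ is its original, then $R^{s-1}[a]\le R^{s-1}[a']\le Z^{s+1}[a']+4W^s\le(\Lambda+4)W^s$. Hence no copy is played at time $s+1$. By (F2), we also have $R^s[H_2]=R^s[H_3]=0$.

**Step 2: the gate disappears.** Let $t_\circ$ be the first time in $(s,t_2]$ at which $x[G]=0$ or a copy is played. If there is no such time, let $t_\circ=t_2$. We prove that $x^{t_\circ}[G]=0$.

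By (F3) and $W^t\ge(1+\theta)w^t$,
$$r^t[G]\le-0.8\ \text{ and }\ Z^{t+1}[G]>0\quad\Longrightarrow\quad Z^t[G]\ge0.6\,w^t . \tag{7}$$

*Claim A. If $t_1\le t\le t_\circ$ and $x^t[G]>0$, then $x_1^t\ge0.9$.*

Write $u=t_1$ and $N=N_u$. By (F1) and (6), $x_1^u\ge0.995$. Let $t>u$ and argue by induction. At times $u,\dots,t-1$, no copy is played and $x_1\ge0.9$, so $r[G]\le-0.8$.

Since $Z^u[G]\le N/K$, (7) gives $w^u\le2N/K$. By (F3) and (F2),
$$R^{u-1}[G]\le3N/K,\qquad R^{u-1}[C_1]\ge Z^u[C_1]-4w^u\ge0.99N .$$
Let $\omega=\sum_{t'=u}^{t-2}w^{t'}+W^{t-1}$. The gate is still present at time $t$, so $0.8\,\omega\le R^{u-1}[G]$, which gives $\omega\le4N/K$. Thus $Z^t[C_1]\ge0.99N-4\omega\ge0.98N$. All other coordinates of $Z^t$ total at most
$$33\cdot3N/K+R_{\rm old}+24\omega\le0.03N .$$
This proves Claim A.

*Claim B. If $s<t<t_\circ$ and $x^{t+1}[G]>0$, then $R^t[H_2]=R^t[H_3]=0$ and no copy is played at time $t+1$.*

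First, $x^t[G]\ge1/(4\Lambda)$. For $t<t_1$, this follows from $1\le(K+33)x^t[G]$. For $t\ge t_1$, it follows from Claim A, (7) and (4).

No copy is played at time $t$, so every copy has $r^t[a]\le4-m\,x^t[G]\le-m\,x^t[G]/2$. By induction from Step 1, the cumulative regrets of $H_2,H_3$ stay zero, and these actions are not played. By (F1), (F3) and (4),
$$R^{t-1}[D_i]\le4(Z^t[G]+w^t)\le24\Lambda\,x^t[G]\,w^t .$$
Hence $Z^{t+1}[D_i]=0$, which proves Claim B.

Now suppose that $x^{t_\circ}[G]>0$. By Step 1 or Claim B, no copy is played at $t_\circ$. Then $t_\circ=t_2$, and Claim A contradicts the fact that stage 2 leads. So $x^{t_\circ}[G]=0$. By (F1), label $p$ is also absent at time $t_\circ$.

The cumulative regrets of $H_2,H_3$ are zero at time $\max\{s,t_\circ-2\}$. Labels $3,4,5$ have nonpositive instantaneous regret during $[s,t_\circ)$. Hence, for $t\ge t_\circ$,
$$Z^{t+1}[H_k]\le4(t-t_\circ+2)W^t,\qquad Z^{t+1}_{\ge3}\le R_{\rm old}+16(t-t_\circ+1)W^t . \tag{8}$$

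**Step 3: a growing wave of dominated actions.** At time $t=t_\circ+1+i$, define the *front* to be $\{H_2,H_3,D_0\}$ if $i=0$, and $\{D_{i-1},D_i\}$ if $i\ge1$. Split $F^t=\varphi_t+\psi_t$, where $\varphi_t$ is the contribution of the front. Put $\Gamma=q^2M/(2\Lambda)$, which tends to infinity as $c\to0$. We prove the following for $t_\circ<t\le t_*$:

- (i) $\varphi_t\ge2^i\Gamma$;
- (ii) $m\,x^t[G]\le\varphi_t/2$;
- (iii) $m(x^t[P_{i+1}]+x^t[P_{i+2}])\le\varphi_t/10$;
- (iv) $\psi_t\le\varphi_t/32$, and $\psi_t\le\varphi_t/100$ if $i=0$.

*Base case.* At time $t_\circ$, labels $0$ and $p$ are absent, and $x_{\ge3}\le10^{-3}$ by (6). If $x_1\ge1/(4K)$, then $r[H_2]\ge q/(4K)-q^2\ge q^2/2$. Otherwise $x_2-Kx_1\ge0.7$, and $r[H_3]\ge0.7q^2-q^3\ge q^2/2$.

Write $W=W^{t_\circ}$ and $Z=Z^{t_\circ+1}$. Since $Mq^2/2=1200m$, in both cases
$$N_{t_\circ+1}\,\varphi_{t_\circ+1}\ge m\,(1200W+Z[D_0]).$$
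With (4), this gives (i).

By (F3), $R^{t_\circ-1}[G]\le W$, so $Z[G]\le W(F^{t_\circ}+2)$. Also $Z[D_0]\ge W(4F^{t_\circ}-4)$. Therefore $Z[G]\le Z[D_0]/4+3W$, which gives (ii).

For $l\ne0$ we have $r^{t_\circ}[P_l]\le0$, so $Z[D_l]\le Z[P_l]\le4W$ by (F1). This gives (iii) and (iv).

*Inductive step.* Let $t<t_*$, and write $\varphi=\varphi_t$, $W=W^t$ and $Z=Z^{t+1}$. By (F3), (4), (i) and (ii),
$$R^{t-1}[G]\le(\Lambda\varphi/m+1)\,w^t=o(W\varphi).$$
By (F1), each $R^{t-1}[P_l]$ and $R^{t-1}[D_l]$ is also $o(W\varphi)$.

The new front is $\{D_i,D_{i+1}\}$. It receives fines totaling $4\varphi$ from the old front. Using (F1), (ii) and (iii),
$$r^t[D_i]+r^t[D_{i+1}]\ge4\varphi-8-2m\,x^t[G]-8m\big(x^t[P_{i+1}]+x^t[P_{i+2}]\big)\ge2.1\varphi .$$
Hence
$$A:=Z[D_i]+Z[D_{i+1}]\ge2.1\,W\varphi,\qquad \varphi_{t+1}=mA/N_{t+1}. \tag{9}$$
We check the four properties at time $t+1$.

(i) By (4) and (9), $\varphi_{t+1}\ge2.1\,m\varphi/\Lambda\ge2\varphi$.

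(ii) We have $Z[G]\le R^{t-1}[G]+W(\varphi+\psi_t+1)\le(33/32+o(1))W\varphi\le A/2$.

(iii) The actions $P_{i+2},P_{i+3}$ receive no fines from the old front. Thus $Z[P_{i+2}]+Z[P_{i+3}]\le4W\psi_t+o(W\varphi)\le A/10$.

(iv) If $i=0$, the last estimate and (F1) give $Z[D_2]+Z[D_3]\le(0.04+o(1))W\varphi$. If $i\ge1$, then (F1) gives $m\,x^t[G]\ge\varphi/8\ge4\psi_t$. In that case $D_{i+2},D_{i+3}$ have nonpositive regret, and their total in $Z$ is $o(W\varphi)$. By (8) and (i),
$$\frac Mm\big(Z[H_2]+Z[H_3]\big)\le\frac{2400}{q^2}\cdot8(i+3)W=o(W\varphi).$$
Altogether, $N_{t+1}\psi_{t+1}/m\le(0.04+o(1))W\varphi\le A/32$.

**Step 4: contradiction.** We have $t_*\ge t_2+2\ge t_\circ+2$. So (9) applies with $t=t_*-1=t_\circ+1+i$, and gives $N_{t_*}\ge2^{i+1}\Gamma W^t$. By (5) and (8),
$$x^{t_*}_{\ge3}\le10^{-3}+\frac{16(i+2)}{2^{i+1}\Gamma}<\frac12 .$$
By (F1), stage 4 does not lead at $t_*$. This is the required contradiction. ∎

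### B.2 Proof of Theorem 2

Consider one update $R'=[R+r]^+$ of one player. Since $\langle R,r\rangle=0$,
$$\|R'\|_2^2-\|R\|_2^2=\sum_a\big(R'[a]^2-R[a]^2-2R[a]r[a]\big). \tag{10}$$
Call $a$ *clipped* if $R[a]+r[a]<0$. The summand equals $r[a]^2$ if $a$ is not clipped, and $2R[a]\,|r[a]|-R[a]^2$ if it is. In both cases it lies between $0$ and $2\Delta\,|R'[a]-R[a]|$.

Let $E=\sum_t\operatorname{gap}(x^t,y^t)$. Each coordinate starts at zero, stays nonnegative, and rises by at most $\operatorname{gap}(x^t,y^t)$ at time $t$. Its total variation is therefore at most $2E$. So the squared norms of the two final regret vectors sum to at most $4n\Delta E$.

Write $\gamma=\operatorname{gap}(\bar x,\bar y)$. The vectors $R^T$ dominate the true cumulative regrets. By (1) and Lemma 1 below,
$$(T\gamma)^2\le8n\Delta E\le8n\nu\Delta T(\gamma+2\lambda).$$
With $\xi=8n\nu\Delta/T$, this reads $\gamma^2\le\xi\gamma+2\xi\lambda$. Hence $\gamma\le\xi+\sqrt{2\xi\lambda}$. ∎

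**Lemma 1.** *For any profiles $(x^t,y^t)$ and positive weights with sum $S$,*
$$\sum_tw^t\operatorname{gap}(x^t,y^t)\le\nu S\big(\operatorname{gap}(\bar x,\bar y)+2\lambda\big).$$

*Proof.* Let $\mathcal X_\lambda=\{x\in\mathcal X:\min_yx^\top Uy\ge v^*-\lambda\}$. This set is compact and convex, has some dimension $d\le\nu-1$, and contains a best response to every $y$. Let $z$ be its centroid.

The Minkowski–Radon theorem [Grünbaum, 1963] states that a $d$-dimensional compact convex set $\mathcal K$ with centroid $z$ satisfies $-(\mathcal K-z)\subseteq d(\mathcal K-z)$. For $d\ge1$ and $x\in\mathcal X_\lambda$, the point $z-(x-z)/d$ therefore lies in $\mathcal X_\lambda$. So any affine function that is nonnegative on $\mathcal X_\lambda$ is bounded there by $d+1$ times its value at $z$. For $d=0$ this is trivial.

Apply this to $x\mapsto x^\top Uy^t-v^*+\lambda$ and sum with weights:
$$\sum_tw^t\big(\max_xx^\top Uy^t-v^*\big)\le\nu S\big(z^\top U\bar y-v^*+\lambda\big)\le\nu S\big(\max_xx^\top U\bar y-v^*+\lambda\big).$$
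Adding the corresponding inequality for player 2 proves the lemma. ∎

### B.3 Proof of Theorem 3

If $\mu^t=0$, all instantaneous regrets are nonpositive, so the profile is an equilibrium. Assume that this does not happen, and write $u_j^t=w^tr_j^t$.

Inductively, every node has $\max_aR_j[a]\ge0$ and every played action has $R_j[a]\ge0$. Indeed, at a live node some played action has $u_j^t[a]\ge0$. So step 1 is well defined. A played action has $|u_j^t[a]|\le1$, and therefore *the floor never truncates the update of a played action*.

**Weighted regret.** At a live node, $\sum_{a\text{ played}}R_j^{t-1}[a]\,u_j^t[a]=0$. An action that is not played has $R_j^{t-1}[a]\le0$, and hence $R_j^t[a]\le1$. Thus $\|[R_j]^+\|_2^2$ grows by at most $n_j$ per iteration.

At a node that is not live, $u_j^t\le0$ and $R_j$ is unchanged. Consequently $\sum_tu_j^t\le R_j^T$ at every node, and (1) gives
$$S\operatorname{gap}(\bar x,\bar y)\le\kappa\sqrt T . \tag{11}$$
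Each $r_j^t[a]$ is the payoff difference between two strategies that both play toward $j$. So $\mu^t\le\Delta$ and $S\ge T/\Delta$, which proves the first bound.

**Movement of the regrets.** Define the best-response values recursively by
$$V_j^t=\max_a\Big(g^t[j,a]+\sum_{j'\in C_{j,a}}V_{j'}^t\Big).$$
Put $e_j^t=w^t(V_j^t-\bar v_j^t)\ge0$ and $E_j=\sum_te_j^t$. If $j$ is not live, then neither are its descendants, and step 2 makes $e_j^t=0$. At either root, $E_j\le E:=\sum_tw^t\operatorname{gap}(x^t,y^t)$. The definitions give
$$u_j^t[a]\le e_j^t-\sum_{j'\in C_{j,a}}e_{j'}^t . \tag{12}$$
In particular, $R_j[a]$ rises by at most $e_j^t$ at time $t$.

Fix $j'\in C_{j,a}$, and let $I$ be the set of times at which $(j,a)$ is played. Updates at these times are not truncated, so
$$-1\le R_j^T[a]\le\sum_{t\in I}u_j^t[a]+\sum_{t\notin I}e_j^t .$$
The node $j'$ is live only at times in $I$. Using (12),
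$$E_{j'}\le\sum_{t\in I}\big(e_j^t-u_j^t[a]\big)\le E_j+1 .$$
Thus $E_j\le E+n-1$ at every node. Each coordinate $R_j[a]$ starts at $0$, stays at least $-1$, and rises by at most $E_j$ in total. Its total variation is at most $2E_j+1\le2E+2n$.

**Total weight.** By the choice of $w^t$, some coordinate moves by exactly 1 in every iteration. Combining this with Lemma 1 and (11),
$$T\le2nE+2n^2\le2n\nu\kappa\sqrt T+4n\nu\lambda S+2n^2 .$$
For $T\ge Q^2$, the first and last terms on the right total at most $T/2$. Hence $8n\nu\lambda S\ge T$, and (11) gives $\operatorname{gap}(\bar x,\bar y)\le Q\lambda/\sqrt T$. ∎

### B.4 Proof of Theorem 4

Assume that the algorithm has not stopped. Write $U=U^+-U^-$ for the entrywise positive and negative parts, so that $U^-[a,b]=U^+[b,a]$. Put $u^t=w^tr^t=w^tUx^t$.

**Weighted regret.** Apply (10) with $u^t$ in place of $r$. A coordinate that is not clipped has $|u^t[a]|\le1$. A clipped coordinate has $R^{t-1}[a]\le1$ and $R^{t-1}[a]\,|u^t[a]|\le1$. So each summand lies in $[0,2]$. Since $R^1\ne0$, we have $R^t\neq0$ for all $t\ge1$. By (1),
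$$S\operatorname{gap}(\bar x,\bar y)\le2\sqrt{2kT}\le3\sqrt{kT}. \tag{13}$$

**Positive payoffs.** The convex set $\mathcal X_\lambda$ contains a best response to every strategy. By the minimax theorem, each action $a$ has some $z\in\mathcal X_\lambda$ with $z^\top U\ge U[a,\cdot]$. Since $v^*=0$, also $z^\top U\ge-\lambda\mathbf 1^\top$. Hence $U^+[a,\cdot]\le z^\top U+\lambda\mathbf 1^\top$, and
$$w^t(U^+x^t)[a]\le p_t:=w^t\big(\max_br^t[b]+\lambda\big)\qquad\text{for all }a. \tag{14}$$

**Short steps.** Let $\eta=1/(8k)$. Call an iteration $t\ge2$ *short* if $p_t\le\eta$ and $\|R^t-R^{t-1}\|_1\le\eta$. We claim that at most $k$ consecutive iterations are short.

Suppose that $k+1$ are. Let $R^\circ$ be the regret vector before this run. Throughout the run, $\|R-R^\circ\|_1\le1/4$. Define
$$J=\{b:R^\circ[b]\ge1\},\qquad \ell_t(a)=\sum_{b\in J}U^-[a,b]\,x^t[b].$$

For $t$ in the run, let $a_t$ attain the maximum defining $w^t$. Since $u^t[a_t]\le p_t<1$, the maximum is attained by the second term, and $u^t[a_t]\le-1$. As the step is short, $a_t$ is clipped. Hence $0<R^{t-1}[a_t]\le\eta$ and
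$$1=R^{t-1}[a_t]\,|u^t[a_t]|\le\sum_bw^tR^{t-1}[a_t]\,U^-[a_t,b]\,x^t[b].$$
Because $x^t\propto R^{t-1}$, the term for $b$ equals $R^{t-1}[b]\,w^tU^+[b,a_t]\,x^t[a_t]$. For $b\notin J$, this is at most $\frac54\eta$ by (14). Those terms total less than $1/2$. Therefore $J\ne\emptyset$ and
$$w^t\ell_t(a_t)\ge1/(2\eta)\ge4 .$$

If $t+1$ is also in the run, then $R^t[a_{t+1}]>0$. So $a_{t+1}$ was not clipped at time $t$, and $u^t[a_{t+1}]\ge-\eta$. By (14),
$$w^t\ell_t(a_{t+1})\le2\eta\le1/4 .$$

Let $\ell(a)$ be the value of $\ell_t(a)$ at the start of the run. Both $\|R^\circ\|_1$ and each $R^\circ[b]$ with $b\in J$ are at least 1, so $\frac35\ell(a)\le\ell_t(a)\le\frac53\ell(a)$ throughout. The last two displays now give $\ell(a_{t+1})<\ell(a_t)$. This produces $k+1$ distinct actions, which is impossible.

**Total weight.** Let $P=\sum_tp_t$. Each coordinate of $R$ has total variation at most $2P$. So at most $(1+2k)P/\eta\le24k^2P$ iterations $t\ge2$ are not short. By the claim,
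$$T\le(k+1)(24k^2P+1)\le48k^3P+2k .$$
Here $\nu=k$ and $\operatorname{gap}(x^t,x^t)=2\max_br^t[b]$. Lemma 1 and (13) give $P\le\frac32k^{3/2}\sqrt T+2k\lambda S$. Thus
$$T\le72k^{9/2}\sqrt T+96k^4\lambda S+2k .$$
For $T\ge Q'^2$, this implies $192k^4\lambda S\ge T$. By (13), $\operatorname{gap}(\bar x,\bar y)\le576k^{9/2}\lambda/\sqrt T\le Q'\lambda/\sqrt T$. ∎
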